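\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Minimax Approval Voting on Possibly Single-Crossing Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calP}{{\cal P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\opt}{{\mathrm{OPT}}}
\newcommand{\collapse}{\ensuremath{\mathrm{NP}\subseteq\mathrm{P/poly}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}\noindent
Minimax Approval Voting is known to be computable in polynomial time on every domain in Elkind and Lackner's hierarchy of structured dichotomous preferences except the largest, that of possibly single-crossing profiles. We show that tractability ends there. On this domain it is NP-hard to find a committee whose score is optimal, or within any additive constant of optimal. Unless \collapse, no polynomial-time algorithm achieves additive error $2^{c\sqrt{\log N}}$, where $N$ is the total number of voters and candidates and $c>0$ is a constant.
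We then tie the best achievable error to the $k$-level problem of discrete geometry. Let $\kappa(r)$ be the largest number of vertices per pseudoline on a level of an arrangement of at most $r$ pseudolines. We give a polynomial-time algorithm for this domain with additive error $O(\sqrt{\kappa(N^2)}\log N)$. Hence, if the known bound $\kappa(r)\ge 2^{\Omega(\sqrt{\log r})}$ is tight, then so is ours, up to the value of $c$. In the other direction, if $\kappa(r)\ge r^{\Omega(1)}$ for all large $r$, then our lower bound rises to $N^{\Omega(1)}$, again unless \collapse.
\end{abstract}

\section{Introduction}
When voters submit approval ballots, an egalitarian way to elect a committee is to minimize the largest Hamming distance between the committee and a ballot. This rule, Minimax Approval Voting (MAV), was proposed by \citet{BKS07}, and computing its winners is NP-hard \citep{LMM07}. It is therefore useful to know how much structure in the ballots is needed to make the rule tractable.

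\citet{EL15} set up a framework for such questions. They defined a hierarchy of one-dimensional domains for dichotomous preferences, and gave polynomial-time algorithms for MAV and Proportional Approval Voting (PAV) on several of the smaller domains. Later work has extended these algorithms through most of the hierarchy. \citet{LG16} showed that MAV is tractable on candidate interval (CI) and voter interval (VI) profiles. For PAV, the CI case was settled by \citet{Pet18}, and the VI case by \citet{MS26} and \citet{ALSV26}. Just one domain of the hierarchy lies beyond CI and VI. It consists of the {\em possibly single-crossing} (PSC) profiles, which arise when voters with single-crossing rankings each approve some number of their top candidates. These profiles can be recognized in polynomial time \citep{CW23}, but, as far as we know, the complexity of MAV on them has remained open.

We show that MAV is NP-hard on PSC profiles, and then ask how closely its optimal score can be approached. Multiplicative approximation is already well understood: MAV has a polynomial-time approximation scheme even on unrestricted profiles \citep{BS14,CKSS18}. We therefore study the {\em additive} error. Our main result is that every constant error is NP-hard to achieve on PSC profiles, and that error $2^{c\sqrt{\log N}}$ is out of reach unless \collapse. Here $N$ is the total number of voters and candidates.

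The form of this bound comes from the $k$-level problem, which asks how many vertices a single level of an arrangement of pseudolines can have. Write $\kappa(r)$ for the largest number of such vertices per pseudoline in an arrangement of at most $r$ pseudolines. It is known that $\kappa(r)\ge 2^{\Omega(\sqrt{\log r})}$ \citep{KPP82,Tot01} and that $\kappa(r)=O(r^{1/3})$ \citep{Dey98,TT03}. For straight lines, \citet{ELSS73} conjectured a bound of $r^{o(1)}$. We prove that bounds on $\kappa$ transfer to MAV in both directions (see Table~\ref{tab:summary}). In particular, our lower bound cannot be raised to $2^{\omega(\sqrt{\log N})}$ unless the known lower bound for levels can be improved.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
assumption on levels & achievable error & unachievable error\\
\hline
none & $O(\sqrt{\kappa(N^2)}\log N)$ & $2^{c\sqrt{\log N}}$\\
$\kappa(r)=2^{O(\sqrt{\log r})}$ & $2^{O(\sqrt{\log N})}$ & $2^{c\sqrt{\log N}}$\\
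$\kappa(r)=r^{o(1)}$ & $N^{o(1)}$ & $2^{c\sqrt{\log N}}$\\
$\kappa(r)\ge r^{\varepsilon}$ for all large $r$ & $O(\sqrt{\kappa(N^2)}\log N)$ & $N^{\delta}$
\end{tabular}
\caption{Additive error of polynomial-time algorithms for MAV on PSC profiles (Theorems~\ref{thm:gap} and~\ref{thm:alg}). The last column assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$; $c$, $\varepsilon$ and $\delta=\delta(\varepsilon)$ are positive constants.}
\label{tab:summary}
\end{table}

The connection runs through PSC profiles that we call {\em indivisible}: no set containing roughly half of the candidates gives every voter close to a proportional share of her approved candidates. We build such profiles from levels in Section~\ref{sec:indivisible}, and use them as error-tolerant Boolean variables in Section~\ref{sec:selection}.

Several of our tools come from discrepancy theory. We use the rounding and volume arguments of \citet{LSV86}, and we follow \citet{CL01} in bounding the spectrum of a point--line incidence matrix, here for the grid of \citet{Ele02}. Gadgets of high discrepancy were used by \citet{CNN11} to prove hardness for unrestricted set systems. These works concern deviations in both directions, whereas a voter objects only to receiving too few of her candidates. Levels are what allows us to bridge this difference.

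\section{Basic Definitions}
We write $[r]=\{0,\dots,r-1\}$, and $\log$ denotes the binary logarithm. The indicator vector of a set $S$ is $\one_S$, and for a vector $x$ we write $x(S)=\sum_{c\in S}x_c$.

A {\em profile} over a set $C$ of $m$ candidates is a list $\calP=(v_1,\dots,v_n)$ of subsets of $C$, called {\em votes}. Its {\em size} is $N=n+m$. The {\em supporters} of a candidate $c$ form the set $V_c=\{i: c\in v_i\}$. The {\em restriction} of $\calP$ to $S\subseteq C$ is the profile $(v_1\cap S,\dots,v_n\cap S)$ over $S$.

A list of rankings is {\em single-crossing} if every two candidates change their relative order at most once along the list. A profile satisfies PSC if, after reordering the voters, there is a single-crossing list of rankings in which the $i$-th ranking has $v_i$ as a top segment.

It will be convenient to describe PSC without rankings. For subsets $A,B$ of a linearly ordered set, we write $A\preceq B$ if every element of $A\setminus B$ precedes every element of $B\setminus A$. This relation need not be transitive. It holds whenever $A$ and $B$ are nested, $A$ is a prefix, or $B$ is a suffix. Two sets are {\em comparable} if $A\preceq B$ or $B\preceq A$. A list of sets $A_1,A_2,\dots$ is {\em ordered} if $A_i\preceq A_j$ for all $i<j$.

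Fix orders of voters and candidates. The list of votes is ordered exactly when the approval matrix has no submatrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This condition is invariant under transposition, so the votes are ordered if and only if the supporter sets are. The next lemma is known; see \citet{KP19}, who call these set systems ABA-free.

\begin{lemma}\label{lem:psc}
For a profile $\calP$, the following are equivalent:
(a) $\calP$ satisfies PSC;
(b) for some order of voters, every two supporter sets are comparable;
(c) for some order of candidates, every two votes are comparable;
(d) for some orders of voters and candidates, the list of votes is ordered.
\end{lemma}
\begin{proof}
Condition (b) is the seemingly single-crossing property, which is equivalent to PSC \citep{EFLO15,EL15,CW23}. Clearly (d) implies (b) and (c). Conversely, sort a family of pairwise comparable sets lexicographically, putting $A$ before $B$ when the first element of $A\triangle B$ lies in $A$. In that case either $B\subseteq A$ or $B\not\preceq A$, and both imply $A\preceq B$. Thus each of (b) and (c) implies (d).
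\end{proof}

\section{Indivisible Profiles}\label{sec:indivisible}
A random $\theta$-fraction of the candidates contains, in expectation, a $\theta$-fraction of every vote. In this section we construct PSC profiles in which no fixed set comes close to this guarantee.

\begin{definition}
A profile over $S$ is {\em $\Delta$-indivisible} if for every $\theta\in[\frac14,\frac34]$ and every $U\subseteq S$, either $|U|>\theta|S|+\Delta$ or some vote $v$ satisfies $|U\cap v|<\theta|v|-\Delta$.
\end{definition}

If all votes are intervals of a candidate order, the profile is not even $1$-indivisible, since we can spread $U$ evenly along that order. Our construction must therefore use the additional freedom that PSC offers.

\subsection{Levels}
\begin{definition}
A {\em level} on a linearly ordered set $V$ is an ordered list $S_0,\dots,S_\ell$ of subsets of $V$ with $|S_{i-1}\setminus S_i|=|S_i\setminus S_{i-1}|=1$ for $i=1,\dots,\ell$. Its {\em length} is $\ell$. For $r\ge2$, let $\kappa(r)$ be the maximum of $\ell/|V|$ over all levels with $1\le |V|\le r$.
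\end{definition}

In any list of sets, an {\em exit} of an element $a$ is a pair of consecutive sets of which the first contains $a$ and the second does not. In a step of a level, the element that exits precedes the element that enters, and no two elements are exchanged twice. Hence every element has fewer than $|V|$ exits, and $\frac12\le\kappa(r)\le r$.

\begin{lemma}\label{lem:refine}
Every ordered list $S_0,\dots,S_\ell$ of equal-sized subsets of $V$ can be turned into a level by inserting sets and deleting consecutive repetitions. In particular, no element loses exits, and $\sum_i|S_{i-1}\triangle S_i|\le 2r\kappa(r)$ whenever $r\ge\max\{|V|,2\}$.
\end{lemma}
\begin{proof}
Rank $V$ in its given order, with the first element on top. For $i=0,\dots,\ell$, move $S_i$ to the top of the ranking. Do so by repeatedly swapping an element of $S_i$ with an element outside $S_i$ that is ranked directly above it.

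Let $u<w$. If $w$ overtakes $u$ in round $i$ and $u$ overtakes $w$ in a round $j>i$, then $w\in S_i\setminus S_j$ and $u\in S_j\setminus S_i$, contradicting $S_i\preceq S_j$. So once $w$ is above $u$, it stays there. It follows that the sets formed by the top $|S_0|$ elements of the successive rankings are ordered. They include $S_0,\dots,S_\ell$, and each swap changes the top set by at most one exchange.
\end{proof}

A sequence of adjacent swaps in which no pair is swapped twice is a wiring diagram, the standard description of a pseudoline arrangement \citep{Goo80}. The proof shows that the steps of a level are crossings at one fixed height of such a diagram; conversely, the crossings at a fixed height form a level. Thus $\kappa$ is the function discussed in the introduction.

\subsection{Expanding a level}
Our main construction replaces every element of a level with a grid of lines. For positive integers $A$ and $B$, let $\Lambda=[A]\times[B]$, ordered lexicographically. We identify $g=(\alpha,\beta)\in\Lambda$ with the line $g(x)=\alpha x+\beta$. For integers $x\ge0$ and $y$, the {\em pencil} $\Gamma(x,y)$ is the set $\{g\in\Lambda: g(x)=y\}$. Its lines are ordered by slope, and it is {\em full} if it contains a line of every slope in $[A]$. We only consider non-empty pencils.

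A {\em descent} of an ordered set $\Gamma$ is an ordered list of subsets that starts with $\Gamma$, ends with $\emptyset$, and has non-increasing sizes. Every element has at least one exit in a descent. Below we choose a descent for each pencil; if we do not specify one, it is $\Gamma,\emptyset$.

\begin{lemma}\label{lem:expand}
Given a level on $V$ and a descent of each pencil, there is an ordered list of equal-sized subsets of $V\times\Lambda$ (ordered lexicographically) with the following properties.
\begin{itemize}
\item[(1)] For every pencil $\Gamma(x,y)$ and every $a\in V$ with more than $x$ exits, the list contains a run of consecutive sets whose intersections with $\{a\}\times\Gamma(x,y)$ form the chosen descent. These runs are pairwise disjoint.
\item[(2)] Two sets of such a run whose intersections with $\{a\}\times\Gamma(x,y)$ have equal size agree outside $\{a\}\times\Gamma(x,y)$.
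\end{itemize}
\end{lemma}
\begin{proof}
Call $P\subseteq\Lambda$ a {\em cut at} $x\in\mathbb R$ if, for some $y$, it contains all lines with $g(x)>y$ and no line with $g(x)<y$. Let $P$ and $P'$ be cuts at $x<x'$, with thresholds $y$ and $y'$. We claim that $P\preceq P'$. Indeed, a line in $P\setminus P'$ has slope at most $(y'-y)/(x'-x)$, and a line in $P'\setminus P$ has at least this slope. If the two slopes were equal, both lines would pass through $(x,y)$ and would coincide.

For an integer $x\ge0$, define a list $L_x$ as follows. Go through the pencils $\Gamma(x,y)$ by increasing $y$, and for each set $T$ in the descent of $\Gamma(x,y)$ write down $\{g: g(x)>y\}\cup T$. Sets written for different values of $y$ are nested. Hence $L_x$ is a descent of $\Lambda$, and it consists of cuts at $x$.

Now consider step $i$ of the given level $S_0,\dots,S_\ell$, in which $a$ exits and $b$ enters; recall that $a<b$. Suppose that, before this step, $a$ has had $x$ exits and $b$ has had $x'$ exits. Fix a chain $Q_0\subset Q_1\subset\dots\subset Q_{|\Lambda|}$ of cuts at $x'-\frac12$ with $|Q_j|=j$. For each $P$ in $L_x$, write down
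$$
\bigl((S_{i-1}\cap S_i)\times\Lambda\bigr)\ \cup\ \bigl(\{a\}\times P\bigr)\ \cup\ \bigl(\{b\}\times Q_{|\Lambda|-|P|}\bigr).
$$
Doing this for $i=1,\dots,\ell$ gives a list of equal-sized sets that satisfies (1) and (2).

Suppose that the list is not ordered. Then there are a set $X$, a later set $X'$, and elements $(p,g)<(q,g')$ with $(q,g')\in X\setminus X'$ and $(p,g)\in X'\setminus X$.

Consider the intersections of the listed sets with $\{p\}\times\Lambda$. In steps that do not involve $p$, they are empty or everything. In each step that involves $p$, they form an ordered list of cuts at one abscissa, and these abscissae strictly increase from one such step to the next. So these intersections are ordered, and therefore $p<q$.

If $X$ and $X'$ come from the same step, then $p=a$ and $q=b$ for that step. This is impossible, since the intersection with $\{b\}\times\Lambda$ only grows during the step. So they come from steps $i<j$. We have $q\in S_{i-1}\cup S_i$ and $p\notin S_{i-1}\cap S_i$. As only one element exits and only one enters, one of $S_{i-1},S_i$ contains $q$ but not $p$. Likewise, one of $S_{j-1},S_j$ contains $p$ but not $q$. Since $i\le j-1$, this contradicts the fact that the level is ordered.
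\end{proof}

By Lemma~\ref{lem:refine}, the list of Lemma~\ref{lem:expand} can be turned into a level, which we call the {\em expansion} of the given one. If $a$ has at least $s$ exits, then the number of exits of $(a,g)$ in the expansion is at least
\begin{equation}\label{eq:exits}
\sum_{x\in[s]}\bigl(\text{number of exits of $g$ in the descent of }\Gamma(x,g(x))\bigr).
\end{equation}

\subsection{Levels with many exits}
A long level is not enough for our purposes, because its steps might be concentrated on a few elements. We call a level {\em $(\rho,s)$-busy} if at least a $\rho$-fraction of the elements of $V$ have at least $s$ exits each. The first proposition is a version of the known lower bound on $\kappa$ \citep{KPP82,Tot01} with this additional property. Like those constructions, it is recursive.

\begin{proposition}\label{prop:busy1}
For all large $r$ there is a $(\frac1{12},s)$-busy level on at most $r$ elements with $s\ge 2^{\Omega(\sqrt{\log r})}$.
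\end{proposition}
\begin{proof}
Start with the level $\{0\},\{1\}$ on $\{0,1\}$, and give element $0$ the label $0$. We maintain the following invariant after $j$ expansions: half of the elements are labeled, the labels lie in $\{0,\dots,j\}$ and have average $3j/8$, and an element with label $h$ has at least $2^h$ exits.

For the next expansion, take $A=2$ and $B=4\cdot2^j$. For a full pencil $\{g_0,g_1\}$ with $g_0<g_1$, use the descent $\{g_0,g_1\},\{g_0\},\{g_1\},\emptyset$, in which $g_1$ has two exits. Call the lines $(1,\beta)$ with $\beta<3\cdot2^j$ {\em good}. They make up $3/8$ of $\Lambda$, and their pencils are full for all $x\in[2^j]$. If $a$ has label $h$, give $(a,g)$ the label $h+1$ if $g$ is good and the label $h$ otherwise. By~\eqref{eq:exits}, the invariant is preserved.

After $j$ expansions there are $2^{O(j^2)}$ elements. If a $p$-fraction of the labels are at least $j/4$, then $\frac38\le p+\frac14(1-p)$, so $p\ge\frac16$. Hence the level is $(\frac1{12},2^{j/4})$-busy.
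\end{proof}

The second proposition shows that levels of polynomially superlinear length, if they exist, can be made busy. The idea is to let each line play many different roles in a long level.

\begin{proposition}\label{prop:busy2}
Suppose that $\kappa(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$. Then there is a $\delta>0$ such that for all large $r$ there is a $(\rho,s)$-busy level on at most $r$ elements with $\rho\sqrt s\ge r^\delta$.
\end{proposition}
\begin{proof}
Let $\gamma=\varepsilon/(2+\varepsilon)$. Implicit constants in this proof may depend on $\varepsilon$. We first show that, for every sufficiently large integer $s$ and $T=\lfloor s^{1+\gamma}\rfloor$, each $(\rho,s)$-busy level has a $(\rho/18,T)$-busy expansion with $|\Lambda|\le s^{O(1)}$.

Among all levels on at most $\lceil T^{2/\varepsilon}\rceil$ elements, choose a level $R_0,\dots,R_\ell$ that maximizes $\ell/q^{1+\varepsilon/2}$, where $q$ is its number of elements. By the assumption on $\kappa$, the maximum is at least $T$, so $\ell\ge T$. Cut this level into $T$ consecutive pieces of at least $\ell/(2T)$ steps each. A piece is itself a level on the elements that it exchanges. By maximality, there are at least $q(2T)^{\gamma-1}$ such elements.

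Let $d_u$ be the number of steps that involve element $u$. Then $u$ is exchanged in at most $\min\{d_u,T\}$ pieces, so $\sum_u\min\{d_u,T\}\ge qT^\gamma/2$. Let $e_u$ be the number of exits of $u$ when the list $R_0,\dots,R_\ell$ is preceded by the set of all $q$ elements and followed by $\emptyset$. Since $e_u\ge d_u/2$, we obtain
\begin{equation}\label{eq:tail}
\frac1q\sum_u\min\{e_u,T\}\ge T^\gamma/4 .
\end{equation}

Now take $A=3q$ and $B=3As$. For each $x\in[s]$, choose a shift $\sigma_x\in[q]$ independently and uniformly at random. In a full pencil $\Gamma=\Gamma(x,y)$, let $I$ consist of the lines with slopes $\sigma_x,\dots,\sigma_x+q-1$, and let $I'$ consist of the lines with the next $q$ slopes. Copy the chosen level onto $I$ and onto $I'$, preserving order, and denote the copies by $R_i$ and $R'_i$. Use the descent
$$
\Gamma,\quad R_0\cup I',\ \dots,\ R_\ell\cup I',\quad R'_0,\ \dots,\ R'_\ell,\quad \emptyset .
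$$

Call a line $(\alpha,\beta)$ {\em central} if $q\le\alpha<2q$ and $As\le\beta<2As$. One ninth of all lines are central. For each $x\in[s]$, a central line lies in a full pencil, where it plays the role of element $(\alpha-\sigma_x)\bmod q$. Thus its sum~\eqref{eq:exits} is at least a sum $Y$ of $s$ independent copies of $\min\{e_u,T\}$ with $u$ uniform. By~\eqref{eq:tail}, we have $\mathbb EY\ge sT^\gamma/4\ge 8T$ for large $s$. Moreover, $\operatorname{Var}Y\le T\cdot\mathbb EY$. By Chebyshev's inequality, $Y\ge\mathbb EY/2\ge T$ with probability at least $\frac12$. So for some choice of shifts, at least $1/18$ of all lines have a sum of at least $T$, as required.

Start with a $(\frac1{12},s_0)$-busy level from Proposition~\ref{prop:busy1}, for a large constant $s_0$, and iterate with $s_{j+1}=\lfloor s_j^{1+\gamma}\rfloor$. As $\log s_j$ grows geometrically, the $j$-th level has at most $s_j^{K}$ elements for a constant $K$. It is $(\rho_j,s_j)$-busy with $\rho_j=18^{-j}/12\ge(\log s_j)^{-O(1)}$. Given a large $r$, take the largest $j$ with $s_j^K\le r$. Then $s_j\ge r^{1/(K(1+\gamma))}$ and $\rho_j\sqrt{s_j}\ge s_j^{1/4}$.
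\end{proof}

\subsection{From levels to profiles}
We will use the equal-sized sets of Lemma~\ref{lem:expand} as supporter sets. Since all candidates are then equally popular, a surplus for one voter must be paid for by a deficit for others. The next lemma makes this precise.

\begin{lemma}\label{lem:round}
Let $\calP=(v_1,\dots,v_n)$ be a profile over $C$, with $m\ge2$, that contains the vote $C$ and in which all candidates have equally many supporters. Let $\Delta\ge1$. If no restriction of $\calP$ is $\Delta$-indivisible, then for every $x\in[0,1]^C$ there is a set $U\subseteq C$ with
$$
\sum_{i=1}^n\bigl|\,|U\cap v_i|-x(v_i)\bigr|=O(n\Delta\log m).
$$
\end{lemma}
\begin{proof}
For $z\in\mathbb R^C$, let $E(z)=\max\{z(C),-z(v_1),\dots,-z(v_n)\}$. This function is subadditive and positively homogeneous. Since $C$ is a vote, $E(z)\ge|z(C)|$. If every candidate has $h$ supporters, then
$$
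\sum_i|z(v_i)|=h\,z(C)+2\sum_i\max\{0,-z(v_i)\}\le 3nE(z).
$$
So it suffices to find $U$ with $E(\one_U-x)=O(\Delta\log m)$.

First let $x=\frac12\one_{S_0}$ for some $S_0\subseteq C$. We maintain a vector that has a common value $\eta\in[0,1]$ on an {\em active} set $S$, initially $S_0$, and values $0$ or $1$ elsewhere. By assumption, there are $S'\subseteq S$ and $\theta\in[\frac14,\frac34]$ such that $z=\one_{S'}-\theta\one_S$ satisfies $E(z)\le\Delta$. In particular, both $S'$ and $S\setminus S'$ have at most $\frac34|S|+\Delta$ elements. If $\eta\le\theta$, we add $\frac\eta\theta z$ to the vector; it becomes $0$ on $S\setminus S'$, and $S'$ is the new active set. Otherwise we add $\frac{1-\eta}{1-\theta}z$; it becomes $1$ on $S'$, and $S\setminus S'$ is the new active set. In both cases the multiplier and the new common value lie in $[0,1]$. After $O(\log m)$ rounds at most $4\Delta+1$ candidates are active, and we set their entries to $0$. This gives $U\subseteq S_0$ with $E(\one_U-\frac12\one_{S_0})\le\Delta'$, where $\Delta'=O(\Delta\log m)$.

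For general $x$ we round one binary digit at a time, as in \citet{LSV86}. Suppose that all entries of $x$ are multiples of $2^{-j}$, where $j\ge1$, and let $S_0$ be the set of candidates whose entries are odd multiples. With $U$ as above, add $2^{1-j}(\one_U-\frac12\one_{S_0})$ to $x$. All entries become multiples of $2^{1-j}$ and stay in $[0,1]$. Repeating this, we reach a $0$-$1$ vector, and the values of $E$ on the added vectors sum to at most $2\Delta'$. As there are finitely many sets $U$, the bound extends to all $x$ by continuity.
\end{proof}

\begin{theorem}\label{thm:indivisible}
For all large $N$ there is a $\Delta$-indivisible PSC profile of size at most $N$ with $\Delta\ge2^{\Omega(\sqrt{\log N})}$. If $\kappa(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, the same holds with $\Delta\ge N^{\Omega(1)}$.
\end{theorem}
\begin{proof}
Take a $(\rho,s)$-busy level on a set $V$ of at most $r$ elements from Proposition~\ref{prop:busy1} or~\ref{prop:busy2}, for large $r$. We may assume that $s$ is an even integer; note that $s\le r$. It suffices to construct a $\Delta$-indivisible PSC profile of size $O(r^4)$ with $\Delta=\Omega(\rho\sqrt s/\log r)$.

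Let $A=s$ and $B=2s^2$, so that $|\Lambda|=2s^3$. Consider the $s^3$ integer points $(x,y)$ with $x\in[s]$ and $s^2\le y<2s^2$. All their pencils are full. Let $H$ be the incidence matrix with a row for each line and a column for each of these points. The matrix $H^{\mathsf T}H$ has diagonal entries $s$. Its other entries are $0$ or $1$, with at most $s^2$ ones in each row. Hence its eigenvalues, which are non-negative, have mean $s$ and mean square at most $2s^2$. By the Paley--Zygmund inequality, at least $\nu_0=s^3/8$ of them are at least $s/2$.

By the Cauchy--Binet formula, the squares of the $\nu_0\times\nu_0$ minors of $H$ sum to the $\nu_0$-th elementary symmetric function of these eigenvalues, which is at least $(s/2)^{\nu_0}$. There are at most $2^{3s^3}=2^{24\nu_0}$ such minors. So $H$ has a $\nu_0\times\nu_0$ submatrix $H_0$ with
$$
|\det H_0|^{1/\nu_0}\ge2^{-12}\sqrt{s/2}.
$$

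Apply Lemma~\ref{lem:expand}, giving each full pencil $\Gamma$ the descent $\Gamma,\Gamma^-,\Gamma^+,\emptyset$. Here $\Gamma^-$ consists of the lines with slope less than $s/2$, and $\Gamma^+=\Gamma\setminus\Gamma^-$. The voters of our profile are the elements of $V\times\Lambda$, together with one voter who approves everyone. Let $V'$ be the set of elements of $V$ with at least $s$ exits. For each $a\in V'$ and each column $(x,y)$ of $H_0$, create two candidates $c^-$ and $c^+$. Their supporters in $V\times\Lambda$ are the sets that correspond to $\Gamma^-$ and $\Gamma^+$ in the run for $a$ and $\Gamma(x,y)$. By Lemma~\ref{lem:psc}(b), this profile and all its restrictions satisfy PSC. It has $n=|V||\Lambda|+1$ voters and $\nu=|V'|\nu_0\ge\rho n/32$ pairs of candidates, so its size is $O(r^4)$. All candidates have equally many supporters.

By Lemma~\ref{lem:expand}(2), the vector $\one_{V_{c^+}}-\one_{V_{c^-}}$ is $+1$ on $\{a\}\times\Gamma^+$, $-1$ on $\{a\}\times\Gamma^-$, and $0$ elsewhere. Restrict these $\nu$ vectors to the $\nu$ voters $(a,g)$ for which $a\in V'$ and $g$ is a row of $H_0$. The resulting matrix $M$ is block diagonal. The sign of a non-zero entry depends only on the slope of $g$, so each block is $H_0$ with some rows negated. Thus $|\det M|^{1/\nu}=\Omega(\sqrt s)$.

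Suppose that no restriction is $\Delta$-indivisible, for some $\Delta\ge1$. Let $z\in[0,1]^C$ range over the vectors with $z_{c^-}+z_{c^+}=1$ for every pair. On our $\nu$ voters, the vectors $(z(v_i))_i$ fill a parallelepiped of volume $|\det M|$. By Lemma~\ref{lem:round}, it is covered by $4^\nu$ balls of $\ell_1$-radius $R=O(n\Delta\log r)$, one for each $U\subseteq C$. Such a ball has volume $(2R)^\nu/\nu!\le(2eR/\nu)^\nu$. Therefore
$$
\Omega(\sqrt s)=|\det M|^{1/\nu}\le 8eR/\nu=O(\Delta\log r/\rho).
$$
This fails for $\Delta=c\rho\sqrt s/\log r$ if $c>0$ is a small enough absolute constant, and this value is at least $1$ for large $r$. For this $\Delta$, some restriction is $\Delta$-indivisible.
\end{proof}

\section{Complexity of Committee Selection}\label{sec:selection}
We now turn to MAV. We first prove the lower bounds and then present the algorithm.

\begin{definition}
Given a profile $\calP=(v_1,\dots,v_n)$ over $C$ and an integer $k\le|C|$, a {\em committee} is a set $W\subseteq C$ with $|W|=k$. Its {\em MAV score} is
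$$
\max_i|W\triangle v_i|=\max_i\bigl(k+|v_i|-2|W\cap v_i|\bigr).
$$
We write $\opt$ for the lowest score of a committee. An algorithm has {\em additive error} $D$ if it always returns a committee with score at most $\opt+D$.
\end{definition}

Our reductions pass through an intermediate problem. An {\em ordered system} consists of disjoint linearly ordered {\em blocks} $C_1,\dots,C_p$, integer {\em budgets} $0\le k_j\le|C_j|$, and a list of constraints on an unknown set $U\subseteq\bigcup_jC_j$. Each constraint has the form
$$
\sum_{\tau\in J}|U\cap A_\tau|\ge d_J ,
$$
where $J\ne\emptyset$, each {\em term} $A_\tau$ is a subset of one block $C_{j(\tau)}$, and $d_J$ is an integer with $0\le d_J\le\sum_{\tau\in J}|A_\tau|$. Terms are numbered $1,2,\dots$ in order of appearance, so different constraints use disjoint intervals $J$. The same set may appear several times. We require that the terms belonging to any one block form an ordered list. A {\em solution} is a set $U$ that satisfies all constraints and has $|U\cap C_j|=k_j$ for all $j$.

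The next lemma simulates such a system by a single PSC profile. The error in a constraint depends only on its own number of terms, and not on the size of the system.

\begin{lemma}\label{lem:compose}
Given an ordered system, we can construct in polynomial time a PSC profile, a committee size $k$ and an integer $t$ with the following properties.
\begin{itemize}
\item[(1)] If the system has a solution, then $\opt\le t$.
\item[(2)] If $\opt\le t+D$ for some $D\ge0$, then there is a set $U$ with $|U\cap C_j|\le k_j+3D$ for every block and $\sum_{\tau\in J}|U\cap A_\tau|\ge d_J-11|J|D$ for every constraint.
\end{itemize}
\end{lemma}
\begin{proof}
We first build a profile in which each vote has a {\em demand}, and then encode the demands in the MAV score.

For every term $\tau$, add a block $Z_\tau$ that consists of a set $X_\tau$ followed by a set $Y_\tau$. Both sets have size $|A_\tau|$, and the budget of $Z_\tau$ is $|A_\tau|$. Arrange the candidates in the order $C_1,\dots,C_p,Z_1,Z_2,\dots$. The budget of a union of blocks is the sum of their budgets; let $K$ be the total budget. We create three kinds of votes.
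\begin{itemize}
\item Every prefix and every suffix of the sequence of blocks is a vote. Its demand is its budget.
\item For each term $\tau$, let $F_\tau$ be the union of the blocks strictly between $C_{j(\tau)}$ and $Z_\tau$. The {\em term vote} $w_\tau=A_\tau\cup F_\tau\cup X_\tau$ has demand $|A_\tau|$ plus the budget of $F_\tau$.
\item For each constraint $J$, let $F_J$ be the union of the blocks after $Z_{\max J}$. The {\em constraint vote} $w_J=\bigcup_{\tau\in J}Y_\tau\cup F_J$ has demand $d_J$ plus the budget of $F_J$.
\end{itemize}

Every two of these votes are comparable. This is clear for prefixes and suffixes, and the constraint votes are nested. We have $w_\tau\preceq w_J$, because $w_\tau$ contains nothing after $X_\tau$, while $w_J\setminus w_\tau$ lies entirely after $X_\tau$. Finally, we have $w_\tau\preceq w_{\tau'}$ for $\tau<\tau'$. Indeed, if $j(\tau)>j(\tau')$, then $w_\tau\subseteq w_{\tau'}$. If $j(\tau)<j(\tau')$, then $w_\tau\setminus w_{\tau'}$ lies in the original blocks and $w_{\tau'}\setminus w_\tau$ lies in the added blocks. If $j(\tau)=j(\tau')$, the claim follows from $A_\tau\preceq A_{\tau'}$.

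Sort the votes into an ordered list $u_1,\dots,u_h$, as in Lemma~\ref{lem:psc}. Let $r_i$ be the demand of $u_i$, let $\pi_i=|u_i|-2r_i$, and let $\pi_0=\pi_{h+1}=0$. Add voters $0$ and $h+1$, who approve none of the candidates created so far. For $i=0,\dots,h$, add {\em padding} candidates as follows. If $\pi_i>\pi_{i+1}$, add $\pi_i-\pi_{i+1}$ candidates with supporters $\{0,\dots,i\}$. Otherwise, add $\pi_{i+1}-\pi_i$ candidates with supporters $\{i+1,\dots,h+1\}$. These supporter sets are prefixes and suffixes, so the resulting profile satisfies PSC.

Since $\pi_0=\pi_{h+1}$, there are equally many padding candidates of the two kinds, say $M$. Voter $0$ approves exactly those of the first kind, voter $h+1$ approves exactly those of the second kind, and voter $i$ approves $M+\pi_i$ padding candidates. Set $k=K+2M$ and $t=k-M$. If a committee $W$ omits $o_i$ of the padding candidates approved by voter $i$, then its distance from her vote is
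\begin{equation}\label{eq:distance}
t+2\bigl(r_i-|W\cap u_i|\bigr)+2o_i ,
\end{equation}
where $u_i=\emptyset$ and $r_i=0$ for $i\in\{0,h+1\}$.

To prove (1), extend a solution $U$ by all padding candidates and, for each $\tau$, by $|U\cap A_\tau|$ candidates from $Y_\tau$ and $|A_\tau\setminus U|$ candidates from $X_\tau$. Every block receives exactly its budget and every demand is met. By~\eqref{eq:distance}, the score is at most $t$.

To prove (2), let $W$ have score at most $t+D$, and let $U=W\cap\bigcup_jC_j$. Applying~\eqref{eq:distance} to voters $0$ and $h+1$, we see that $W$ omits at most $D$ padding candidates. So it contains at most $K+D$ candidates from the blocks. By~\eqref{eq:distance}, it also misses each demand by at most $D$. The prefix and suffix votes now show that the number of members of $W$ in any prefix of blocks, minus the budget of that prefix, lies in $[-D,2D]$. Hence every union of consecutive blocks is within $3D$ of its budget. This gives the claim about blocks, as well as
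\begin{gather*}
|U\cap A_\tau|+|W\cap X_\tau|\ge|A_\tau|-4D,\qquad
|W\cap X_\tau|+|W\cap Y_\tau|\le|A_\tau|+3D,\\
\sum_{\tau\in J}|W\cap Y_\tau|\ge d_J-4D .
\end{gather*}
The first two inequalities give $|U\cap A_\tau|\ge|W\cap Y_\tau|-7D$. Summing over $\tau\in J$ and using the third completes the proof.
\end{proof}

Hardness of exact winner determination follows at once.

\begin{theorem}\label{thm:exact}
Given a PSC profile, a committee size $k$ and an integer $t$, it is NP-complete to decide whether $\opt\le t$. Under the Exponential Time Hypothesis, this cannot be decided in time $2^{o(n+m)}$.
\end{theorem}
\begin{proof}
Membership in NP is clear. Given a 3-CNF formula, create for each literal $z$ a block $a_z<b_z$ with budget $1$. First list the constraint $\sum_{z\in Q}|U\cap\{a_z\}|\ge1$ for each clause $Q$. Then list the constraint $|U\cap\{b_\xi\}|+|U\cap\{b_{\neg\xi}\}|\ge1$ for each variable $\xi$. This system is ordered, and it has a solution if and only if the formula is satisfiable. Apply Lemma~\ref{lem:compose}. If $\opt\le t$, then part (2) with $D=0$ gives a set $U$ for which the literals $z$ with $a_z\in U$ are consistent and satisfy all clauses.

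In this application every block has size $2$ and budget $1$, so the numbers $\pi_i$ in the proof of Lemma~\ref{lem:compose} satisfy $|\pi_i|\le1$. The size of the profile is therefore linear in the number of variables and clauses. The second claim follows from the sparsification lemma \citep{IPZ01}.
\end{proof}

To tolerate errors, we would like to replace each candidate in this reduction with many copies. On its own this fails, because a committee could then make every variable half true. We use an indivisible profile to rule this out.

\begin{theorem}\label{thm:gap}
The following hold for MAV on PSC profiles of size $N$.
\begin{itemize}
\item[(a)] For every constant $D$, achieving additive error $D$ is NP-hard.
\item[(b)] There is a constant $c>0$ such that no polynomial-time algorithm has additive error $2^{c\sqrt{\log N}}$, unless \collapse.
\item[(c)] If $\kappa(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, then there is a $\delta>0$ such that no polynomial-time algorithm has additive error $N^\delta$, unless \collapse.
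\end{itemize}
\end{theorem}
\begin{proof}
Suppose that we are given a 3-CNF formula and a $\Delta$-indivisible PSC profile over a set $S$, with $\Delta\ge1$, presented as an ordered list of votes. Taking $U=\emptyset$ and $\theta=\frac14$ in the definition shows that $|S|>4\Delta$. Let
$$
L=\lceil\log|S|\rceil,\qquad D=\frac{\Delta}{100(L+2)} .
$$
We construct in polynomial time an instance with $\opt\le t$ if the formula is satisfiable, and $\opt>t+D$ otherwise.

For each literal $z$ and each $i=0,\dots,L$, create a block that consists of a set $A_{z,i}$ followed by a set $B_{z,i}$. Both sets have size $2^i$, and the budget is $2^i$. Write $a_{z,i}=|U\cap A_{z,i}|$ and $b_{z,i}=|U\cap B_{z,i}|$. For an integer $0\le w\le2^L$, let $a_z[w]$ be the sum of the $a_{z,i}$ over the positions $i$ at which $w$ has binary digit $1$. For each variable $\xi$, create a block that consists of a copy $S_\xi$ of $S$ followed by a set $T_\xi$ of size $|S|$, with budget $|S|$. Let $v_\xi\subseteq S_\xi$ be the copy of vote $v$. The constraints are, in this order,
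\begin{align}
\textstyle\sum_{z\in Q}a_{z,L}&\ge2^L &&\text{for each clause $Q$},\label{c:clause}\\
|U\cap v_\xi|+a_{\neg\xi}[\,|v|\,]&\ge|v| &&\text{for each $\xi$ and each vote $v$, in order},\label{c:vote}\\
|U\cap T_\xi|+a_{\xi}[\,|S|\,]&\ge|S| &&\text{for each $\xi$},\label{c:size}\\
b_{z,i}+b_{z,i}+a_{z,i+1}&\ge2^{i+1} &&\text{for each $z$ and $i=0,\dots,L-1$, in order},\label{c:chain}\\
b_{\xi,L}+b_{\neg\xi,L}&\ge2^L &&\text{for each $\xi$}.\label{c:neg}
\end{align}
All occurrences of $A_{z,i}$ precede those of $B_{z,i}$, and the votes $v_\xi$ precede $T_\xi$. So the system is ordered, and we apply Lemma~\ref{lem:compose} to it.

Suppose that the formula is satisfiable. Let $U$ contain all sets $A_{z,i}$ for true literals and all sets $B_{z,i}$ for false literals. Add $S_\xi$ if $\xi$ is true and $T_\xi$ if it is false. This is a solution, so $\opt\le t$.

Conversely, suppose that $\opt\le t+D$, and take $U$ from Lemma~\ref{lem:compose}(2). We have $a_{z,i}+b_{z,i}\le2^i+3D$. Combining this with~\eqref{c:chain} and~\eqref{c:neg}, which hold up to $33D$ and $22D$, we get
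$$
2a_{z,i}\le a_{z,i+1}+39D,\qquad a_{\xi,L}+a_{\neg\xi,L}\le2^L+28D .
$$
By downward induction, $a_{z,i}\le2^{i-L}a_{z,L}+39D$. Hence, with $\theta_\xi=a_{\xi,L}/2^L$,
$$
a_{\xi,i}\le\theta_\xi2^i+39D,\qquad a_{\neg\xi,i}\le(1-\theta_\xi)2^i+67D .
$$
Constraints~\eqref{c:vote} and~\eqref{c:size} have at most $L+2$ terms, so they hold up to $11(L+2)D$. Together with $|U\cap S_\xi|+|U\cap T_\xi|\le|S|+3D$, this yields
\begin{align*}
|U\cap v_\xi|&\ge\theta_\xi|v|-78(L+2)D\ge\theta_\xi|v|-\Delta\quad\text{for every vote $v$},\\
|U\cap S_\xi|&\le\theta_\xi|S|+50(L+2)D\le\theta_\xi|S|+\Delta .
\end{align*}
By indivisibility, $\theta_\xi\notin[\frac14,\frac34]$. Make $\xi$ true if $\theta_\xi>\frac34$ and false otherwise. Every false literal $z$ then has $a_{z,L}<2^L/4+28D$. If some clause contained only false literals, then~\eqref{c:clause} would give $2^L-33D<\frac34\cdot2^L+84D$, that is, $2^L/4<117D$. This contradicts $2^L/4>\Delta\ge200D$. So the formula is satisfiable.

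For (a), Theorem~\ref{thm:indivisible} provides profiles for which $D$ is arbitrarily large, and we build one of them into the reduction. For (b) and (c), given a formula of length $\ell$, we take the profile of size at most $\ell$ from Theorem~\ref{thm:indivisible} as advice. The resulting instance has size $N\le\ell^{O(1)}$. The gap satisfies $D\ge2^{\Omega(\sqrt{\log\ell})}$ in case (b) and $D\ge\ell^{\Omega(1)}$ in case (c). For small enough $c$ and $\delta$, an algorithm with the stated error would thus give polynomial-size circuits for 3-SAT.
\end{proof}

Finally, we show that long levels are necessary for such lower bounds. The algorithm combines pipage rounding \citep{AS04} with exponential reweighting in the style of \citet{CW89}. Its key step is to make all undecided candidates almost equally popular under the current weights, so that their supporter sets nearly form a level.

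\begin{theorem}\label{thm:alg}
Given a PSC profile of size $N$ and a committee size $k$, we can find in deterministic polynomial time a committee with MAV score at most $\opt+O(\sqrt{\kappa(N^2)}\log N)$.
\end{theorem}
\begin{proof}
Let $K=\kappa(N^2)$. For $x\in[0,1]^C$ with $x(C)=k$, let $d_i(x)=k+|v_i|-2x(v_i)$. This is the $\ell_1$-distance between $x$ and $\one_{v_i}$. Minimize $\max_id_i(x)$ by linear programming. Then round the prefix sums of $x$, in any order of candidates, down to multiples of $1/m$. Each entry stays in $[0,1]$ and changes by less than $1/m$, and the total remains $k$. Thus $\max_id_i(x)\le\opt+1$.

Fix an integer $j$ with $1\le j\le\lceil\log N\rceil$, and let $\lambda=m\ln(1+2^{-j}/m)$, so that $2^{-j-1}\le\lambda\le2^{-j}$. Define
$$
\Phi=\sum_{i=1}^ne^{\lambda d_i(x)},\qquad \mu_i=e^{\lambda d_i(x)}/\Phi .
$$
The entries of $x$ will remain multiples of $1/m$, so these are rational numbers of polynomial length. Since $e^z\le1+z+z^2$ for $|z|\le1$, moving an amount $\eta\le1$ from $x_{c'}$ to $x_c$ multiplies $\Phi$ by at most
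\begin{equation}\label{eq:move}
1-2\lambda\eta\bigl(\mu(V_c)-\mu(V_{c'})\bigr)+4\lambda^2\eta^2\mu(V_c\triangle V_{c'}).
\end{equation}

Let $F=\{c:0<x_c<1\}$ and $f=|F|$. As $k$ is an integer, $f\ne1$. While $f\ge2$, we perform one of the following steps.
\begin{itemize}
\item {\em Balancing.} If some $c,c'\in F$ satisfy $\mu(V_c)-\mu(V_{c'})\ge2/m$, move $1/m$ from $x_{c'}$ to $x_c$.
\item {\em Rounding.} Otherwise, choose distinct $c,c'\in F$ that minimize $\mu(V_c\triangle V_{c'})$, named so that $\mu(V_c)\ge\mu(V_{c'})$. Move $\min\{1-x_c,x_{c'}\}$ from $x_{c'}$ to $x_c$.
\end{itemize}
The set $F$ never grows, and each rounding step shrinks it. By~\eqref{eq:move}, each balancing step multiplies $\Phi$ by at most $1-2\lambda/m^2$. Since $1\le\Phi\le ne^m$ throughout, the process ends after polynomially many steps, with $x=\one_W$ for a committee $W$.

We claim that in a rounding step $\mu(V_c\triangle V_{c'})\le10K/(f-1)$. To see this, restrict the profile to $F$, and order the voters and the candidates $c_1,\dots,c_f$ as in Lemma~\ref{lem:psc}(d). Replace each voter $i$ with $\lfloor nm\mu_i\rfloor$ consecutive copies. As no balancing step applies, the numbers of supporters of any two candidates now differ by at most $3n$. For each $h<f$, cancel the difference between $c_h$ and $c_{h+1}$ by adding at most $3n$ copies of the vote $\{c_1,\dots,c_h\}$ or of the vote $\{c_{h+1},\dots,c_f\}$. Place the new prefix votes first and the new suffix votes last. The votes remain ordered, and there are at most $4nm\le N^2$ of them. So the supporter sets form an ordered list of equal-sized sets. By Lemma~\ref{lem:refine}, their consecutive symmetric differences have total size at most $8nmK$. Accounting for the rounding of the weights, we obtain
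$$
\sum_{h=1}^{f-1}\mu(V_{c_h}\triangle V_{c_{h+1}})\le\frac{8nmK+n(f-1)}{nm}\le10K,
$$
which proves the claim.

By~\eqref{eq:move}, a rounding step multiplies $\Phi$ by at most $1+40\lambda^2K/(f-1)$. Each value of $f$ occurs in at most one such step, so all of them together multiply $\Phi$ by at most $\exp(40\lambda^2K(1+\ln m))$. Initially $\Phi\le ne^{\lambda(\opt+1)}$. Hence the score of $W$ is at most
$$
\frac{\ln\Phi}\lambda\le\opt+1+\frac{\ln n}\lambda+40\lambda K(1+\ln m).
$$
Since $\frac12\le K\le N^2$, one of the permitted values of $j$ gives $\lambda=\Theta(1/\sqrt K)$. We try all of them and return the best committee, so the algorithm does not need to know $K$.
\end{proof}

\section{Conclusions and Open Problems}
We have shown that, unless $\mathrm P=\mathrm{NP}$, PSC is the only domain in the hierarchy of \citet{EL15} on which MAV cannot be computed in polynomial time. We have also related the additive error that is unavoidable on this domain to the length of levels in pseudoline arrangements. If $\kappa(r)=2^{O(\sqrt{\log r})}$ and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then Theorems~\ref{thm:gap} and~\ref{thm:alg} place this error at $2^{\Theta(\sqrt{\log N})}$.

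Some questions remain. Our indivisible profiles come from a volume argument, which is why Theorem~\ref{thm:gap}(b) needs a non-uniform assumption. An efficient construction would give the same bound assuming only $\mathrm P\ne\mathrm{NP}$. Theorem~\ref{thm:gap}(c) requires long levels for all large $r$, and its exponent does not match that of Theorem~\ref{thm:alg}. We do not know whether $\sqrt\kappa$ is the right dependence in general. Finally, our committees are large, and it would be interesting to know whether MAV on PSC profiles is fixed-parameter tractable with respect to the committee size.

\end{document}
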